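# InPlaceRiffle: A Very Slow Riffle Shuffle, and Its Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The merging loop of MergeShuffle interleaves two packets according to a word of random bits, as a riffle shuffle does, but it works in place by letting one packet rotate. We ask how fast this loop shuffles when it is simply repeated, with the binomial cut and uniform interleaving of the Gilbert–Shannon–Reeds model. The ordinary riffle mixes $n$ cards in about $\frac32\log_2 n$ passes. We prove that the in-place riffle needs a linear number: it has a total variation cutoff at $n\ln 2/\mu\approx n/157$ passes, where $\mu$ is the least positive root of an explicit equation in Bessel functions.

The same theorem holds for Lomuto's partition driven by fair coins. In both cases a pass nearly conserves a hidden quantity, the binary mantissa of each card's distance to one end of the array.

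---

A riffle shuffle cuts a deck in two and interleaves the packets. The obvious implementation uses a second array. In their algorithm MergeShuffle, Bacher, Bodini, Hollender and Lumbroso [1] avoid this with a loop that uses only two pointers. Algorithm 1 runs that loop on a uniformly random word.

**Algorithm 1.** One pass of the in-place riffle.

```
procedure InPlaceRiffle(T)
    draw fair bits w[1], ..., w[n]
    j ← 1 + (number of 0s in w)        ▷ start of the second packet
    for i = 1 to n
        if w[i] = 1 then Swap(T, i, j); j ← j + 1
```

Position $i$ receives a card of the first packet exactly when $w_i=0$, so the cut and the interleaving are those of the Gilbert–Shannon–Reeds riffle. The only difference is that each swap sends the front card of the first packet to its back. This is harmless in MergeShuffle, whose packets are already shuffled. What does it cost when they are not?

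To state the answer, consider the eigenvalue problem

$$-(s\varphi')'=\mu\varphi\quad\text{on }[\tfrac12,1],\qquad \varphi(1)=\varphi(\tfrac12),\quad \varphi'(1)=\tfrac12\varphi'(\tfrac12),\tag{1}$$

and let $\mu$ be its least positive eigenvalue. The differential equation is solved by $J_0(2\sqrt{\mu s})$ and $Y_0(2\sqrt{\mu s})$. With $a=\sqrt{2\mu}$ and $b=2\sqrt\mu$, the number $\mu$ is therefore the least positive solution of

$$(J_0(b)-J_0(a))\,(bY_1(b)-aY_1(a))=(Y_0(b)-Y_0(a))\,(bJ_1(b)-aJ_1(a)).$$

Numerically $\mu\approx108.7$. The proofs do not use this value.

**Theorem.** *Let $\mathrm{TV}(t)$ be the total variation distance from uniform after $t$ independent passes of Algorithm 1 on $n$ distinct cards, from any fixed order. Put $t_\star=n\ln2/\mu$. For every fixed $\delta\in(0,1)$, as $n\to\infty$,*

$$\mathrm{TV}(\lfloor(1-\delta)t_\star\rfloor)\to1,\qquad \mathrm{TV}(\lceil(1+\delta)t_\star\rceil)\to0.$$

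*The same holds for Algorithm 2 below.*

Saving the second array in this way thus raises the cost of repeated riffling from $\Theta(n\log n)$ to $\Theta(n^2)$ random bits.

In [1] the cut is fixed in advance, and a Fisher–Yates loop takes over when a packet runs out. Here the cut matches the word, so that loop is never entered. Repeating the fixed-cut version gives a different chain, which we do not treat.

**In-Place Partitioning.** Read backwards and in a mirror, Algorithm 1 becomes Lomuto's partition scheme [2], with coin flips in place of comparisons. This is an in-place form of the splitting step of Rao [3] and Sandelius [4], whose recursive algorithm is analyzed in [5].

**Algorithm 2.** One pass of the random Lomuto partition.

```
procedure Split(T)
    j ← 1
    for i = 1 to n
        if Flip() = 1 then Swap(T, i, j); j ← j + 1
```

Informally, a card at position $x$ moves either to about $x/2$ or to about its *mantissa* $\hat x$, the number in $(n/2,n]$ for which $\hat x/x$ is a power of two. Both moves preserve the mantissa, up to a relative error with variance of order $1/x$. The average of $1/x$ is about $(\log n)/n$, so the mantissa diffuses on the time scale $n/\log n$. Mixing all the cards costs another factor $\frac12\log n$. The rotating packet resembles the circle in the Josephus problem, of which random versions are studied in [6].

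**Prior Work on Shuffling Times.** Bayer and Diaconis [7] proved cutoff for the ordinary riffle at $\frac32\log_2n$. Sellke, Shi and Wang [8] extended cutoff to general packet sizes. In these models both packets keep their order.

Cutoffs governed by the slow diffusion of one card were recently proved by Defant [9], for adjacent transpositions on a cycle, and by Jiang [10], for the Rudvalis shuffle. Those chains are built from nearest-neighbor exchanges, whereas one pass of ours moves a positive fraction of the cards a distance of order $n$. We know of no earlier study of its mixing time.

**Borrowed Techniques.** The test statistic in our lower bound follows Wilson [11] and Mossel, Peres and Sinclair [12]. Section 1.3 is a comparison argument in the manner of Diaconis and Saloff-Coste [13]. Following one card given the paths of others goes back to Morris [14] and to Hoang, Morris and Rogaway [15].

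The passage from most of the deck to all of it adapts the trimming and block decomposition in OpenAI's paper on the Thorp shuffle [16]. There, eight blocks cost a constant factor in time. We use about $\log^2n$ blocks, together with Section 1.3, to keep the leading constant. We prove the versions of these arguments that we need.

## 1. The InPlaceRiffle algorithm

Throughout, $n$ is large, $\log$ is the natural logarithm, and $c,C$ are positive constants that may change from line to line. For functions on $[n]=\{1,\dots,n\}$ we put $\langle u,v\rangle=\frac1n\sum_xu(x)v(x)$. The norms $\|\cdot\|_p$ are normalized in the same way, and $\|\cdot\|=\|\cdot\|_2$. A permutation acts on functions by $(\sigma u)(\sigma x)=u(x)$.

### 1.1 Reversing a Pass

When $w_i=1$, Algorithm 1 swaps positions $i$ and $n+1-\sum_{l\ge i}w_l$. Numbering the positions from the other end and performing the swaps in reverse order gives Algorithm 2. Inverting and conjugating the steps of a random walk on $\mathfrak S_n$ does not change its distance from uniform, so we study only Algorithm 2.

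Let $gx$ be the position, after one pass, of the card that starts at $x$, and let $Pf(x)=\mathbb Ef(gx)$. For independent passes put $\sigma_{t,t'}=g_{t'}\cdots g_{t+1}$ and $\sigma_t=\sigma_{0,t}$.

Extend the word $w$ of coin flips to an infinite one. Let $S(i)=w_1+\dots+w_i$, and let $\tau x$ be the index of the $x$-th one. Powers of $S$ and $\tau$ denote iterates. A card moves in one of two ways.

- If $w_x=1$, then $gx=S(x)$.
- If $w_x=0$, the card follows its *thread* $x<\tau x<\tau^2x<\cdots$, and $gx$ is the last element that is at most $n$. These cards fill $(S(n),n]$.

Put $W(i)=2S(i)-i$ and $\Xi_m=\sup_{i\ge m}m^{1/4}i^{-3/4}|W(i)|$. Hoeffding's maximal inequality, applied on the ranges $[2^lm,2^{l+1}m]$, gives

$$\mathbb P(\Xi_m>a)\le Ce^{-ca^2}\qquad(m\ge1,\ a\ge0).\tag{2}$$

### 1.2 Threads

The law of a thread has an exact description.

**Lemma 1.** *For $0\le k<i$,*

$$\mathbb P(w_x=0,\ \tau^kx=i)=2^{-k-1}\,\mathbb P\big(S^k(i-k-1)=x-1\big).$$

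*Proof.* Delete from $w_1\cdots w_i$ the letters at $x_l=\tau^lx$, for $0\le l\le k$. Let $S'$ be the partial sums of the remaining word, and put $y_l=x_l-l-1$. Then $y_k=i-k-1$, $y_0=x-1$, and $S'(y_l)=S(x_l)-l=y_{l-1}$ for $l\ge1$.

Conversely, a word of length $y_k$ determines the $y_l$ by this recursion. We insert a $0$ so that it has index $y_0+1$, and ones so that they have indices $y_l+l+1$ for $l\ge1$. The two constructions are inverse to each other. ∎

**Lemma 2.** *There is a constant $d_*$ such that, if $k\ge1$ and $d=2^{-k}y\ge d_*$, then $\mathbb P(S^k(y)\le2d)\ge\frac34$, and*

$$\mathbb P(S^k(y)=z)\ge c/\sqrt d\quad\text{for all integers } z \text{ with } |z-d|\le10\sqrt d .$$

*Proof.* Put $y_l=S^l(y)$, so that $y_l-2^{-l}y=\sum_{j<l}2^{j-l}W(y_j)$. By (2), $\Xi_{d/2}\le C$ with probability at least $\frac34$. On this event, for large $d_*$, induction on $l\le k$ gives

$$|y_l-2^{-l}y|\le Cd^{-1/4}(2^{-l}y)^{3/4}\le2^{-l-1}y.$$

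This proves the first claim.

The second claim is Stirling's formula when $k=1$. For $k\ge2$, condition on $y_0,\dots,y_{k-1}$. The first $y_{k-2}$ letters then form a uniform word with $y_{k-1}$ ones. With $b(m,z)=2^{-m}\binom mz$, the conditional probability of $y_k=z$ is

$$b(y_{k-1},z)\,b(y_{k-2}-y_{k-1},\,y_{k-1}-z)\,/\,b(y_{k-2},y_{k-1}).$$

With probability at least $\frac34$ we have $y_{k-1}=2d+O(\sqrt d)$ and $y_{k-2}=4d+O(\sqrt d)$. All three terms then have order $d^{-1/2}$. ∎

Write $d_k=2^{-k}n$. Call $k$ a *scale* if $k\ge1$ and $d_k\ge n^{1/4}$. There are $\Theta(\log n)$ scales. For every scale $k$ and every $i\in(n/3,n]$, the two lemmas give

$$\mathbb P(w_x=0,\ \tau^kx=i)\ge c\sqrt{d_k}/n\qquad\text{if }|x-2^{-k}i|\le2\sqrt{d_k}.\tag{3}$$

### 1.3 Comparison with Random Transpositions

The *level* of the irreducible representation of $\mathfrak S_n$ with shape $\lambda$ is $n-\lambda_1$. We use three standard facts [17, 18].

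- **(R1)** The sum of all transpositions acts on $\lambda$ as the sum of the contents of $\lambda$, which is at most $n(\lambda_1-1)/2$.
- **(R2)** If $\nu^1\otimes\cdots\otimes\nu^r$ occurs in the restriction of $\lambda$ to a Young subgroup, the levels of the $\nu^j$ sum to at most the level of $\lambda$. This follows from the Littlewood–Richardson rule.
- **(R3)** For $\ell\le m$, every irreducible of $\mathfrak S_m$ of level at most $\ell$ occurs in the action on injective $\ell$-tuples. Their dimensions therefore sum to at most $m^\ell$.

**Lemma 3.** *In an irreducible unitary representation of level $\ell$, we have $\|\mathbb Eg\|_{\rm op}^2\le1-c\ell/n$.*

*Proof.* Fix a unit vector $F$. Put $V(w)=\|g_wF-\mathbb EgF\|^2$ and $\mathcal E=\mathbb EV=1-\|\mathbb EgF\|^2$. The function $N(\pi)=\|\pi F-F\|$ is subadditive and invariant under inversion, and

$$N(g_w^{-1}g_{w'})^2\le2V(w)+2V(w').$$

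Changing an initial $10$ to $01$ gives $g_w^{-1}g_{w'}=(1\,2)$. Hence $N((1\,2))^2\le8\mathcal E$.

For each $2\le i<n$ there is a $k_i$, with $1\le k_i\le\log_2i+C$, such that

$$\mathbb P(w_1=0,\ \tau^{k_i}1=i)\ge2^{-k_i-3}.$$

For bounded $i$, take $k_i=i-1$. For large $i$, take $k'=\lfloor\log_2(i/2d_*)\rfloor$ and $k_i=k'+\lceil8d_*\rceil$. By Lemma 2, with probability at least $\frac14$ we have both $S^{k'}(i-k_i-1)\le8d_*$ and $w_1=0$. In that case $S(z)<z$ for all $z\ge1$, so the remaining iterations reach $0$. Lemma 1 now gives the bound.

Let $G_i$ be the set of words with $w_1=0$, $\tau^{k_i}1=i$ and $w_{i+1}=0$. Exchanging letters $i$ and $i+1$ of $w\in G_i$ gives a word $w'$ with $\tau^{k_i}1=i+1$. The permutation $g_w^{-1}g_{w'}$ is the 3-cycle $\pi_i=(1\ \ i{+}1\ \ i)$. Among indices with the same value of $k_i$, the sets $G_i$ are disjoint, and so are their images. Therefore

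$$\sum_iN(\pi_i)^2\le\sum_{k\le\log_2n+C}2^{k+6}\mathcal E\le Cn\mathcal E.$$

For $i\ge3$, conjugating $(1\,2)$ by $\pi_i^{\pm1}$ gives $(2\ \ i{+}1)$ and $(2\ i)$. Thus $\sum_{x\ne2}N((2\,x))^2\le Cn\mathcal E$. Since $(x\,y)=(2\,x)(2\,y)(2\,x)$, we obtain

$$\sum_{x<y}N((x\,y))^2\le Cn^2\mathcal E.$$

By (R1) the left side is at least $n\ell$. ∎

## 2. Diffusion of the Mantissa

Problem (1) is a regular self-adjoint Sturm–Liouville problem. Its eigenvalues are $0=\mu_0<\mu_1=\mu\le\mu_2\le\cdots\to\infty$. Real eigenfunctions $\varphi_0=1,\varphi_1,\dots$ form an orthonormal basis for the uniform probability on $[\frac12,1]$.

We also write $\varphi_j$ for the function $x\mapsto\varphi_j(\hat x/n)$ on $[n]$. For uniform $x\in[n]$, the ratio $\hat x/n$ tends in law to a uniform point of $[\frac12,1]$. So these functions are asymptotically orthonormal. Put

$$\gamma_j=\frac{\mu_j\log_2n}{2n},\qquad\gamma=\gamma_1,\qquad\text{so that}\quad t_\star=\frac{\log n}{2\gamma}.$$

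In this section $j$ is fixed, and constants may depend on it.

### 2.1 Approximate Eigenfunctions

For real $y>0$ put $f(y)=\varphi_j(\hat y/n)$. Then $f(2y)=f(y)$. The boundary conditions in (1) make $f$ continuously differentiable, and it is smooth on each closed interval between consecutive points $2^ln$. Taking left derivatives at those points, define

$$\psi(y)=y\,(yf'(y))'=-\mu_jf(y)\frac{\hat y}n,\qquad\chi(y)=\psi(y)\frac{\log_2y}y,\qquad F=f+\chi.$$

The correction $\chi$ accounts for the faster diffusion near the start of the array.

**Lemma 4.** *We have $\|PF-(1-\gamma_j)F\|_1\le C/n$. Moreover $\mathbb E|F(gx)-F(x)|^4\le C/x^2$ for every $x\in[n]$.*

*Proof.* Write $\simeq$ for equality up to errors whose absolute values have bounded sum over $x\in[n]$. Let $\delta_x$ be the distance from $\log_2(x/n)$ to the integers, and put $\eta_x=e^{-cx\delta_x^2}$. A range $[d,2d]$ contributes $O(\sqrt d)$ to $\sum_x\eta_x$. So each of the following is $\simeq0$:

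$$\frac{(x^{-1/2}+\eta_x)\log2x}{x},\qquad\frac{\eta_x}{\sqrt n},\qquad\frac{\log(2n/x)}n,\qquad\frac{\log n}{n\sqrt x}.$$

*Moments.* Fix $x$ and write $\hat x=2^kx$. Define $Y$ by $S(x)=\frac x2(1+Y)$ if $w_x=1$, and by $\tau^kx=\hat x(1+Y)$ if $w_x=0$. Given $w_x=1$, we have $\mathbb EY=\mathbb EY^2=1/x$.

Given $w_x=0$, put $Z_0=x-S(x)$ and $Z_l=\tau^lx-\tau^{l-1}x$. Then $Z_0$ has law $1+\mathrm{Bin}(x-1,\frac12)$, and $Z_l$ is the waiting time for $Z_{l-1}$ further ones. So $(Z_l)$ is a Galton–Watson process with geometric offspring. Given $Z_0$, the variable $Z_l$ is a sum of $Z_0$ independent geometric variables of mean $2^l$. It follows that $\mathbb EY^4\le C$ and that, for $l\le m$,

$$\mathbb EZ_l=2^{l-1}(x+1),\qquad\operatorname{Cov}(Z_l,Z_m)=2^{l+m-2}(3x+1)-2^{m-1}(x+1).$$

Since $\tau^kx=x+Z_1+\dots+Z_k$, we find, given $w_x=0$,

$$\mathbb EY=\frac1x+O\Big(\frac1n\Big),\qquad\mathbb EY^2=\frac3x+O\Big(\frac1{x^2}+\frac{k+1}n\Big).$$

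*A good event.* Let $G=\{\Xi_x\le c_0\sqrt x\}$, for a small constant $c_0$. Its complement has probability at most $Ce^{-cx}$. As $f$, $\chi$ and $\mathbb EY^4$ are bounded, the complement contributes $\simeq0$ to each expectation below.

Consecutive elements $S(i)<i$ of a thread satisfy $2S(i)/i=1+W(i)/i$, and $|W(i)|/i\le\Xi_x(xi)^{-1/4}$. On $G$ the thread thus grows geometrically. Multiplying these ratios gives

$$\Big|\frac{\tau^lx}{2^lx}-1\Big|\le\frac{C\Xi_x}{\sqrt x}\le\frac1{10}\qquad\text{for all }l.\tag{4}$$

For either value of $w_x$, on $G$ both $|Y|$ and $|f(gx)-f(x)|$ are at most $C\Xi_x/\sqrt x$. Also $|\chi(gx)|+|\chi(x)|\le C/\sqrt x$ there. With (2), this proves the fourth-moment bound.

*The main term.* On $G$, Taylor's formula gives

$$f(x(1+Y))=f(x)+xf'(x)Y+\tfrac12x^2f''(x)Y^2+O\big(|Y|^3+Y^2\mathbf 1_{C|Y|\ge\delta_x}\big).$$

Averaging over the two values of $w_x$,

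$$\mathbb Ef(x(1+Y))\simeq f(x)+f'(x)+xf''(x)=f(x)+\psi(x)/x.$$

We have $f(gx)=f(x(1+Y))$ unless $w_x=0$ and $gx\ne\tau^kx$. On $G$, by (4), this exception forces $C\Xi_x\ge\delta_x\sqrt x$ and $gx=\tau^{k\pm1}x$. The two points are then consecutive on the thread, and the larger exceeds $n/3$. Hence $|f(gx)-f(\tau^kx)|\le C\Xi_{n/3}/\sqrt n$. By Cauchy–Schwarz and (2), the exception contributes $O(\eta_x/\sqrt n)$. Therefore

$$Pf(x)\simeq f(x)+\psi(x)/x.\tag{5}$$

*The correction.* If $w_x=1$, then on $G$ we have $|\psi(gx)-\psi(x)|\le C|Y|+C\mathbf 1_{C|Y|\ge\delta_x}$. So

$$\mathbb E[\chi(gx);w_x=1]\simeq\tfrac12\chi(x/2)=\chi(x)-\psi(x)/x.\tag{6}$$

If $w_x=0$, then on $G$ we have $gx\in[n/3,n]$. In that range

$$\chi(y)=-2\gamma_jf(y)+O(1/n)+O(\gamma)\mathbf 1_{y\le n/2}.$$

The expected number of $x$ with $w_x=0$ and $gx\le n/2$ is $O(\sqrt n)$. Also $\mathbb E|f(gx)-f(x)|\le C/\sqrt x$. So

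$$\mathbb E[\chi(gx);w_x=0]\simeq-\gamma_jf(x).\tag{7}$$

Adding (5), (6) and (7) gives $PF\simeq F-\gamma_jf$. Since $\gamma_j\chi\simeq0$, the lemma follows. ∎

### 2.2 Slow Modes

**Lemma 5.** *Fix $s>0$. Uniformly over $t\le s/\gamma$ and $\|u\|=1$,*

$$|\langle\sigma_tu,\varphi_j\rangle-e^{-\gamma_jt}\langle u,\varphi_j\rangle|\le C(\log n)^{-1/8}+X,$$

*where $X\ge0$ is a random variable with $\mathbb EX^4\le C(\log n)^{-3/2}$.*

*Proof.* Put $K=(\log n)^{1/8}$, $u'=u\mathbf 1_{|u|\le K}$ and $\beta=1-\gamma_j$. We have $\|u-u'\|_1\le1/K$ and $\|\chi\|\le C/\sqrt n$. So replacing $u$, $\varphi_j$ and $e^{-\gamma_jt}$ by $u'$, $F$ and $\beta^t$ costs $O(1/K)$. The difference then equals

$$\sum_{l<t}\beta^{t-l-1}\Big(\langle\sigma_lu',PF-\beta F\rangle+\langle\sigma_lu',F\circ g_{l+1}-PF\rangle\Big).$$

By Lemma 4, the first terms contribute at most $CKt/n=O(1/K)$. The second terms are martingale differences, with $L^4$ norm at most $\frac{CK}n\sum_xx^{-1/2}\le CK/\sqrt n$. By Burkholder's inequality their sum has fourth moment at most $CK^4(t/n)^2\le C(\log n)^{-3/2}$. ∎

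## 3. Hidden Switches

Lemma 5 controls finitely many modes. To control the others, we reveal most of the randomness and average over the rest.

### 3.1 Averaging

Group the steps of a pass into the pairs $(n-1,n),(n-3,n-2),\dots$. Reveal the sum of the two bits in each pair, and also $w_1$ if $n$ is odd. A pair $(i,i+1)$ with sum one is a *switch*. With $j=S(i-1)+1$, which is known, it performs $(j\ i)$ or $(j\ \ i{+}1)$ with equal probability.

Now declare some of the cards *free*. Going through the switches in order, call a switch *hidden* if the positions $j,i,i+1$ all hold free cards at that moment. Otherwise reveal its outcome. Let $\mathcal F_t$ be everything revealed in $t$ passes, and let $A_t$ be the set of positions of the free cards at time $t$.

A hidden switch does not change the set of free positions. So the revealed data determine $A_t$ and determine which switches are hidden. Given these data, the hidden switches remain independent and fair.

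For $u$ supported on $A_0$, put $u_t=\mathbb E[\sigma_tu\mid\mathcal F_t]$. This is obtained by applying the revealed steps and averaging the two outcomes of each hidden switch. Thus $u_t$ is supported on $A_t$, its mean is constant, and its norms do not increase. Moreover

$$u_{t'}=\mathbb E[\sigma_{t,t'}u_t\mid\mathcal F_{t'}]\qquad(t'\ge t).\tag{8}$$

When all cards are free we write $u_t=Q_tu$. The matrix $Q_t$ is a product of $t$ independent, identically distributed contractions. Lemma 5, with the inequalities of Jensen and Markov, gives for fixed $j,s$ and all $t\le s/\gamma$

$$\mathbb P\Big(|\langle Q_tu,\varphi_j\rangle-e^{-\gamma_jt}\langle u,\varphi_j\rangle|>(\log n)^{-1/10}\|u\|\Big)=O\big((\log n)^{-11/10}\big).\tag{9}$$

**Lemma 6.** *For all $u$, $f$ and $t$, we have $\mathbb E\langle\sigma_tu-Q_tu,f\rangle^2\le\frac3n\|u\|^2\|f\|_\infty^2$.*

*Proof.* Condition on $\mathcal F_t$. Write $\sigma_t=h_m\cdots h_1$, where the $h_l$ are independent and each is deterministic or a switch. Put $v_l=(\mathbb Eh_l)\cdots(\mathbb Eh_1)u$ and $\xi_l=(h_l-\mathbb Eh_l)v_{l-1}$. Then

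$$\sigma_tu-Q_tu=\sum_lh_m\cdots h_{l+1}\xi_l,$$

and the terms are martingale differences as $l$ decreases. Each $\xi_l$ has at most three nonzero entries. So its term has squared inner product with $f$ at most $\frac3n\|\xi_l\|^2\|f\|_\infty^2$. Finally $\mathbb E\|\xi_l\|^2=\|v_{l-1}\|^2-\|v_l\|^2$, which telescopes. ∎

### 3.2 Loss of Norm in One Pass

A *hub* of a set $A$ is the left end $i$ of a pair with $i,i+1\in A$. Call $A$ *$\alpha$-dense* if every interval $I\subset[1,n]$ of length $|I|\ge n^{1/10}$ contains at least $\alpha|I|$ hubs. The set $[n]$ is $\frac13$-dense.

Cut $(n/2,n]$ into $M$ equal intervals. A *sector* is the set of positions whose mantissa lies in a given one of them. Put $\Lambda=[\sqrt n,n/2]$.

**Lemma 7.** *Let $M\le n^{1/10}$, let $A=A_0$ be $\alpha$-dense, and let $u$ be supported on $A$. Put $\mathcal D=\|u\|^2-\mathbb E\|u_1\|^2$. There is a function $v$, constant on each sector, such that*

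$$\|(u-v)\mathbf 1_{A\cap\Lambda}\|^2\le\frac{Cn}{\alpha^3M^2\log n}\,\mathcal D.$$

*If $A=[n]$, then $\Lambda$ may be replaced by $[\sqrt n,n]$.*

*Proof.* For a scale $k$ and a hub $i>n/3$, put

$$\mathcal D_k(i)=\frac{\sqrt{d_k}}n\sum_{x\in A:\ |x-2^{-k}i|\le2\sqrt{d_k}}(u(x)-u(i))^2.$$

Let $\mathcal D_k(I)$ be the sum of these over the hubs in $I$.

*Step 1: a lower bound on $\mathcal D$.* We have $\mathcal D=\mathbb E\|gu-\mathbb E[gu\mid\mathcal F_1]\|^2$, and revealing more can only decrease this. Let $(a,b]$ be one of $(n/3,n/2]$, $(n/2,3n/4]$ and $(3n/4,n]$. Reveal everything except the hidden switches with $i\in(a,b]$ and $j\le a$.

In a remaining switch, the cards at $i$ and $i+1$ have not yet moved, and the card at $j$ has not moved since step $j\le a$. So the remaining switches act on disjoint triples of cards. One that acts on the cards from positions $x,i,i+1$ contributes

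$$\tfrac14\big[(u(x)-u(i))^2+(u(i)-u(i+1))^2+(u(i+1)-u(x))^2\big]$$

to the sum of the conditional variances of the entries of $gu$.

For $x\in A$ and a hub $i\in(a,b]$, such a switch occurs whenever $w_x=0$, $\tau^kx=i$, $w_{i+1}=0$ and $S(i)\le a$. The last condition fails with probability at most $e^{-cn}$. Using (3) and summing over the three ranges,

$$\sum_k\mathcal D_k\big((n/3,n]\big)\le Cn\mathcal D.\tag{10}$$

If $A=[n]$, the scale $k=1$ likewise gives

$$\sum_{\text{hubs }i>n/3}(u(i)-u(i+1))^2\le Cn\mathcal D.\tag{11}$$

*Step 2: the hubs of one sector.* Fix a sector, and let $I$ be its interval extended to the left by $n/(6M)$. Fix a scale $k$ and write $d=d_k$. Cut $I$ into $m\le2\sqrt d/M$ consecutive intervals $I_l$, with lengths between $n/(2\sqrt d)$ and $n/\sqrt d$.

The set $A\cap2^{-k}I_l$ has at least $\alpha\sqrt d/2$ elements. Let $\bar u_l$ be the mean of $u$ on it. By Jensen's inequality, every hub $i\in I_l\cup I_{l+1}$ satisfies

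$$(u(i)-\bar u_l)^2\le\frac{2n}{\alpha d}\mathcal D_k(i).$$

The interval $I_{l+1}$ has at least $\alpha n/(2\sqrt d)$ hubs. Averaging over them gives $(\bar u_l-\bar u_{l+1})^2\le C\alpha^{-2}d^{-1/2}\mathcal D_k(I_{l+1})$. By Cauchy–Schwarz, $(\bar u_l-\bar u_1)^2\le C\alpha^{-2}M^{-1}\mathcal D_k(I)$ for every $l$. As $|I|\le n/M$ and $d\ge M^2$,

$$\sum_{\text{hubs }i\in I}(u(i)-\bar u_1)^2\le\frac{Cn}{\alpha^2M^2}\mathcal D_k(I).$$

The left side can only decrease if we replace $\bar u_1$ by the mean $v$ of $u$ over the hubs of $I$. This mean does not depend on $k$, so we may average over the scales:

$$\sum_{\text{hubs }i\in I}(u(i)-v)^2\le\frac{Cn}{\alpha^2M^2\log n}\sum_k\mathcal D_k(I).\tag{12}$$

*Step 3: the other positions.* Let $x\in A\cap\Lambda$ belong to the sector, with $\hat x=2^kx$. Then $k$ is a scale. The interval $[\hat x-n/\sqrt{d_k},\hat x]$ lies in $I$ and has at least $\alpha n/\sqrt{d_k}$ hubs. Averaging over them,

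$$(u(x)-v)^2\le\frac{2\sqrt{d_k}}{\alpha n}\sum_i\big[(u(x)-u(i))^2+(u(i)-v)^2\big].$$

Now sum over $x$. The first terms give at most $\frac2\alpha\sum_k\mathcal D_k(I)$. In the second terms, each hub is used by $O(\sqrt{d_k})$ positions at scale $k$. Its total weight is thus at most $C\sum_kd_k/(\alpha n)\le C/\alpha$, and (12) applies.

Each hub lies in at most two of the intervals $I$. Summing over sectors and using (10) proves the first claim. If $A=[n]$, every position above $n/2$ is a hub in the interval $I$ of its sector, or the right neighbor of one. So (11) and (12) give the second claim. ∎

### 3.3 Rate of Decay

Let $a(u)$ be the Euclidean norm of the vector $(\langle u,\varphi_j\rangle)_{j:\,\mu_j=\mu}$. Let $\kappa\mu$ be the least eigenvalue larger than $\mu$, so that $\kappa>1$.

**Lemma 8.** *Fix $s\ge2$ and $\varepsilon\in(0,1)$, and put $T=\lceil s/\gamma\rceil$. For large $n$ and every $u$ of mean zero, with probability at least $1-\varepsilon$,*

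$$\|Q_Tu\|\le e^{1-s}a(u)+\big(e^{\kappa(1-s)}+\varepsilon\big)\|u\|.$$

*Proof.* Let $\|u\|=1$. The expected losses of squared norm sum to at most $1$. So there is a deterministic $t\in[(s-1)/\gamma,T]$ for which the expected loss in the next pass is at most $\gamma$.

Let $V$ be the space of functions $v\mathbf 1_{[\sqrt n,n]}$ with $v$ constant on each of $M$ sectors. Lemma 7 and Jensen's inequality give

$$\mathbb E\operatorname{dist}(Q_tu,V)^2\le C/M^2+\max_x\mathbb P(\sigma_tx<\sqrt n).$$

The last term is $o(1)$. Indeed, for fixed $m$, a card reads a $0$ in one of the last $m$ passes with probability $1-2^{-m}$. It then ends above $n3^{-m}$, except with probability $o(1)$. Hence, for a large fixed $M$, the distance is at most $\varepsilon/4$ with probability at least $1-\varepsilon/2$.

The eigenfunctions are complete and $\hat x/n$ is equidistributed. So there is a fixed $J$ such that, for large $n$, the unit ball of $V$ lies within $\varepsilon/4$ of the span of $\varphi_0,\dots,\varphi_J$. Apply (9) to these finitely many modes. With probability at least $1-\varepsilon$,

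$$\|Q_Tu\|\le\|Q_tu\|\le\Big(\sum_{j=1}^Je^{-2\gamma_jt}\langle u,\varphi_j\rangle^2\Big)^{1/2}+\frac\varepsilon2+o(1).$$

Separating the terms with $\mu_j=\mu$ gives the claim. ∎

**Lemma 9.** *For every $\varepsilon\in(0,1)$ there is a $C$ such that, for large $n$, all $t$, all $f$, and all $u$ of mean zero,*

$$\mathbb E\langle\sigma_tu,f\rangle^2\le\big(Ce^{-2(1-\varepsilon)\gamma t}+3/n\big)\|u\|^2\|f\|_\infty^2.$$

*Proof.* We have $a(u)\le(1+o(1))\|u\|$. So Lemma 8, with a small enough error parameter, gives $\mathbb E\|Q_Tu\|^2\le40e^{-2s}\|u\|^2$. Choose $s$ large and iterate over independent runs of $T$ passes. This yields $\mathbb E\|Q_tu\|^2\le Ce^{-2(1-\varepsilon)\gamma t}\|u\|^2$. Adding the conditional variance from Lemma 6 finishes the proof. ∎

## 4. Number of Passes of InPlaceRiffle

We now prove the theorem. Fix $\delta\in(0,1)$, and recall that $\mathrm{TV}(t)$ does not increase with $t$.

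### 4.1 Lower Bound

All cards are moved by the same word, so their displacements are correlated. We show that the slowest mode nevertheless survives with high probability.

Choose $s\ge2$ with $2e^{s+\kappa(1-s)}\le\frac18$, and then $\varepsilon$ with $\varepsilon(2e^s)^{40}\le\frac18$. Put $T=\lceil s/\gamma\rceil$, $L=(\log n)^{1/20}$ and $u=\varphi_1-\langle\varphi_1,1\rangle$. Define

$$a_k=a(Q_{kT}u),\qquad R_k=\|Q_{kT}u\|/a_k.$$

Both $a_0$ and $R_0$ tend to $1$.

Call the run of passes from $kT$ to $(k+1)T$ *regular* if the event in (9), with starting vector $Q_{kT}u$ and $t=T$, occurs for no $j$ with $\mu_j=\mu$. A run is irregular with probability $O((\log n)^{-11/10})$. If it is regular and $R_k\le L$, then

$$a_{k+1}=\big(e^{-\gamma T}+O(1/L)\big)a_k\ge\tfrac12e^{-s}a_k,\tag{13}$$

and hence $R_{k+1}\le2e^sR_k$. If the conclusion of Lemma 8 also holds for this run, then $R_{k+1}\le2e+R_k/4$.

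Let $\mathcal G_k$ be the event that the first $k$ runs are regular and $R_l\le L$ for all $l<k$. Put $m_k=\mathbb E[R_k^{40};\mathcal G_k]$. The preceding bounds give

$$m_{k+1}\le(4e)^{40}+\big(2^{-40}+\varepsilon(2e^s)^{40}\big)m_k,$$

so $m_k\le C$ for all $k$. By Markov's inequality, $\mathbb P(\mathcal G_k,\ R_k>L)\le C/\log^2n$.

Take $k=\lceil(1-\delta)t_\star/T\rceil=O(\log n)$. A union bound gives $\mathbb P(\mathcal G_k)\to1$. On this event (13) gives $a_k=n^{-(1-\delta)/2+o(1)}$. By Lemma 6,

$$\mathbb P\big(a(\sigma_{kT}u)\ge n^{-1/2+\delta/4}\big)\to1.$$

For a uniform permutation $\sigma$, we have $\mathbb E\langle\sigma u,\varphi_j\rangle^2\le\|u\|^2\|\varphi_j\|^2/(n-1)$. The same event then has probability $O(n^{-\delta/2})$. So $\mathrm{TV}(kT)\to1$, which proves the lower bound.

### 4.2 Mixing Most of the Deck

Put $r=\lceil\log^2n\rceil$.

**Lemma 10.** *There is a time $t_2=(1+\delta+o(1))t_\star$ with the following property. Let $B$ be a uniform set of cards of any prescribed size at least $n/(2r)$. On average over $B$, the joint positions at time $t_2$ of the cards outside $B$ are within $n^{-\delta/4}$ of uniform in total variation.*

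*Proof.* Choose a uniform ordering of the cards, independent of the passes, and include it in $\mathcal F_0$. Fix $m\ge n/(2r)$. Declare the last $m$ cards free, and tag the first of them. Let $p_t$ be the law of the tagged card's position given $\mathcal F_t$. Then

$$u_t=n\big(p_t-\mathbf 1_{A_t}/m\big)$$

evolves as in Section 3.1. It has mean zero, $\|u_t\|_1\le2$ and $\|u_t\|^2\le n$. We shall bound $z_t=\mathbb E\|u_t\|^2$, uniformly in $m$.

*The fast modes.* Put $\alpha=1/(20r^2)$ and $M=\lceil\log^8n\rceil$. At each time, $A_t$ is a uniform $m$-subset of $[n]$. It is $\alpha$-dense except with probability at most $n^{-20}$. To see this, apply Chernoff's bound to a Bernoulli subset of density $m/n$, and condition on its size being $m$, an event of probability at least $1/(n+1)$.

Let $b_t=\max_\Sigma\mathbb E\langle u_t,\mathbf 1_{\Sigma\cap\Lambda}\rangle^2$, the maximum being over sectors. If $A_t$ is $\alpha$-dense, each set $\Sigma\cap\Lambda\cap A_t$ has at least $\alpha n/(4M)$ elements. On each such set, split $u_t$ into its mean and its deviation from the mean. Lemma 7 bounds the deviations, so

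$$\mathbb E\|u_t\mathbf 1_\Lambda\|^2\le\frac{Cn}{\alpha^3M^2}(z_t-z_{t+1})+\frac{4M^2}\alpha b_t+n^{-10}.\tag{14}$$

From any position, a card reads $0$, then reads $1$, and ends in $\Lambda$ with probability at least $\frac18-o(1)$. With (8) and the conditional variance formula, this gives

$$\tfrac19z_t\le\mathbb E\|\mathbf 1_\Lambda\,\sigma_{t,t+2}u_t\|^2\le\mathbb E\|u_{t+2}\mathbf 1_\Lambda\|^2+z_t-z_{t+2}.\tag{15}$$

We have $\alpha^{-3}M^{-2}=O(\log^{-4}n)$. With $\theta=(\log^3n)/n$, inequalities (14) and (15) therefore imply

$$z_{t+3}\le(1-\theta)z_t+\theta\big(n^{o(1)}b_{t+2}+n^{-9}\big).$$

Iterating over $t_0=3\lceil n/\log n\rceil$ passes,

$$z_{t+t_0}\le n^{o(1)}\sup_{t'\ge t}b_{t'}+n^{-8}.\tag{16}$$

Since $b_t\le4$ at all times, $z_{t_0}\le n^{o(1)}$.

*The slow modes.* Put $t_1=\lceil(1+\delta)t_\star/2\rceil$, so that $e^{-2\gamma t_1}\le n^{-(1+\delta)/2}$. The permutation $\sigma_{t,t'}$ is independent of $u_t$. By (8), Jensen's inequality and Lemma 9 with a small $\varepsilon$,

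$$b_{t'}\le n^{-1/2-\delta/3}z_t\qquad(t'\ge t+t_1).$$

Apply this and (16) twice, starting at time $t_0$. At time $t_2=3t_0+2t_1$ we obtain $z_{t_2}\le n^{-1-\delta/2}$.

*Joint positions.* The relative entropy of $p_t$ with respect to the uniform law on $A_t$ is at most their chi-square distance, which is $\frac mn\|u_t\|^2$. The field $\mathcal F_t$ determines the positions of the earlier cards. By convexity, conditioning only on those positions and the ordering cannot increase the expected relative entropy.

Take $B$ to be a final segment of the ordering, and use the chain rule over the cards outside it. Their joint law has average relative entropy at most $n\cdot n^{-1-\delta/2}$. Pinsker's inequality finishes the proof. ∎

### 4.3 Mixing the Whole Deck

Norms now refer to the uniform probability on $\mathfrak S_n$. Let $f$ be the density of $\sigma_{t_2}$.

Partition the cards at random into $r$ blocks $B_1,\dots,B_r$, with sizes differing by at most one. Let $E_jf(\sigma)$ be the average of $f(\sigma\pi)$ over $\pi\in\mathfrak S_{B_j}$. This is the density of the positions of the cards outside $B_j$. By Lemma 10, we can fix a partition for which

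$$\sum_j\|E_jf-1\|_1\le\eta,\qquad\text{where }\eta=2rn^{-\delta/4}.$$

Let $\tilde f$ equal $f$ where $E_jf\le2$ for all $j$, and $0$ elsewhere. Then $\|f-\tilde f\|_1\le2\eta$ and $0\le E_j\tilde f\le2$. Put $h=\tilde f-1$, and let $h_\ell$ be its component in the representations of level $\ell$.

Decompose further under the right action of $\mathfrak S_{B_1}\times\cdots\times\mathfrak S_{B_r}$. By (R2), every constituent of $h_\ell$ has level at most $\ell/r$ in some block.

If $\ell<r$, that block acts trivially. Since $|E_jh|\le1$,

$$\sum_{\ell<r}\|h_\ell\|^2\le\sum_j\|E_jh\|^2\le\sum_j\|E_jh\|_1\le3r\eta.$$

For larger $\ell$, let $\nu$ be an irreducible of $\mathfrak S_{B_j}$. The $\nu$-isotypic projection of $\tilde f$, evaluated at $\sigma$, is $\dim\nu$ times the average of $\operatorname{tr}\nu(\pi)\,\tilde f(\sigma\pi)$ over $\pi\in\mathfrak S_{B_j}$. Its absolute value is at most $(\dim\nu)^2E_j\tilde f\le2(\dim\nu)^2$. By (R3),

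$$\|h_\ell\|^2\le\sum_j\ \sum_{\operatorname{level}(\nu)\le\ell/r}4(\dim\nu)^4\le4r\,n^{4\ell/r}\le4r\,e^{4\ell/\log n}.$$

Now run $\lceil\delta t_\star\rceil$ more passes. They act by left convolution, which preserves levels. By Lemma 3 they multiply $\|h_\ell\|^2$ by at most $e^{-c\delta\ell}$. The image of $h$ thus has squared norm at most

$$3r\eta+4r\sum_{\ell\ge r}e^{-(c\delta-4/\log n)\ell}=o(1).$$

The image of $f-\tilde f$ has $L^1$ norm at most $2\eta=o(1)$. Hence $\mathrm{TV}(t_2+\lceil\delta t_\star\rceil)\to0$. This time is $(1+2\delta+o(1))t_\star$, and $\delta$ is arbitrary. The theorem is proved. ∎
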